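\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\nb}{\overline{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dec}{\operatorname{dec}}

\title{\LARGE \bf
Locking of large photon-number states via single-photon corrections: \\ a threshold theorem for Diophantine phase shifts}
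\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large a Fock state can single-photon feedback hold against decoherence? We study this question for an untruncated Markov model of the 2012 experiment of Zhou et al., with cavity relaxation, detection errors and a feedback delay. The resonant atoms are tuned to the goal, away from trapping conditions. The Ramsey phase may be switched, while the dispersive phase shift $\phi_0$ is fixed. Let $\nb$ be the goal photon number, $\kappa\le1$ the sampling period divided by the cavity lifetime, and $h=\nb\kappa$. If $\phi_0/2\pi$ is Diophantine and $\nb$ exceeds a constant, the least long-run infidelity over all causal controllers is of order $h\log(1+1/h)$, with constants independent of $\nb$ and $\kappa$. Hence the fidelity can tend to one exactly when $\nb=o(1/\kappa)$. The arithmetic condition cannot be dropped. For rational $\phi_0/2\pi$ the attainable size is smaller by a power of $1/\kappa$, and for $\phi_0=\pi/4$ at positive temperature it is $o(\kappa^{-4/5})$.
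\end{abstract}

\section{INTRODUCTION}

In \cite{zhou}, a microwave field was locked to Fock states of up to seven photons by a stream of atoms. Dispersive atoms (sensors) measure the photon number without changing it. Resonant atoms (emitters and absorbers) add or remove one photon, and so undo the quantum jumps caused by relaxation. The purpose of these single-photon corrections was to reach larger Fock states than the coherent injections of \cite{sayrin}. Silveira, Pereira da Silva and Rouchon \cite{silveira} proved that a Lyapunov feedback based on these three kinds of atoms stabilizes any Fock state, under irrationality assumptions, from initial states of finite support. Their set-up is ideal: it has no relaxation, no detection errors and no delay. It therefore puts no limit on the size of the goal state.

Here we determine this limit. Let $\kappa$ be the sampling period divided by the cavity lifetime. The state $\ket{\nb}$ undergoes of the order of $h=\nb\kappa$ jumps per step. Assume that the phase shift per photon $\phi_0$ is a Diophantine multiple of $2\pi$, that the Ramsey phase can be switched between two values, and that the resonant atoms are tuned away from trapping conditions. Theorem~\ref{thm:main} shows that the optimal long-run infidelity is then of order $h\log(1+1/h)$, \emph{uniformly over all large $\nb$}. This is a threshold theorem: once $h$ is below a constant, the field can be held at exactly $\nb$ photons for, say, $99\%$ of the time, however large $\nb$ is. Theorem~\ref{thm:rational} shows that this is false for every rational $\phi_0/2\pi$, and for some irrational values.

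Among earlier results, \cite{amini} treats detection errors and delays in finite dimension, and \cite{somaraju} treats the untruncated oscillator with coherent injections. The convergence theorems of both works exclude relaxation. Bounds on the effect of perturbations in finite dimension are given in \cite{liang}; see also the review \cite{review}. General limits on the fidelity under decoherence appear in \cite{kobayashi,oconnor}, and the preparation of very large Fock states by adaptive measurements is studied in \cite{zhang}. For a \emph{fixed finite} Markov chain with small jump rate $h$, the optimal filtering error has order $h\log(1/h)$ \cite{kz,golubev}. This order is thus expected for a fixed goal. The contribution of the present work is the uniformity in $\nb$, for which we know of no earlier result.

The difficulty is that a sensor only sees the phase $n\phi_0$ modulo $2\pi$. For infinitely many $\ell$, separating $n$ from $n+\ell$ takes at least of the order of $\ell^2$ atoms, and the field jumps about $h\ell^2$ times meanwhile. When $h$ is fixed and $\nb$ is large, the photon number cannot be measured between two jumps, and miscounts of every size occur. We correct them by a hierarchy of estimators, in which two operations alternate. The first sharpens the estimate of the phase, using products of consecutive readings whose bias under relaxation is known. The second lowers the failure probability by a vote. Hierarchical error correction goes back to G\'acs \cite{gacs}, and the first operation uses the idea of super-resolution of sparse measures \cite{donoho}. Several Ramsey phases were already used for photon counting in \cite{guerlin}. The classical remedy for the phase ambiguity is to vary $\phi_0$ \cite{hbr}; by Theorem~\ref{thm:main}, this can gain at most a constant factor here.

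Section~\ref{model} gives the model and the control problem. Section~\ref{results} states the two theorems, which are proved in Sections~\ref{proofmain} and~\ref{proofrational}. Section~\ref{conclusions} contains final remarks. Three lemmas and some properties of the relaxation are proved in the Appendix.

\section{MARKOV MODEL WITH RELAXATION}\label{model}

Let $\ba$ be the annihilation operator and $\bN=\ba^\dag\ba$. At step $k\in\NN$ one sends a sensor ($u_k=0$), an emitter ($u_k=+1$) or an absorber ($u_k=-1$). Emitters and absorbers are called actuators. The atom leaves in the state $g$ or $e$, with the operators of \cite{silveira}:
\[
\begin{array}{ll}
\bM_g(0)=\cos\frac{\phi_0\bN+\phi_R}{2}, & \bM_e(0)=\sin\frac{\phi_0\bN+\phi_R}{2},\smallskip\\
\bM_g(+1)=\frac{\sin(\frac{\theta_+}{2}\sqrt{\bN})}{\sqrt{\bN}}\ba^\dag, & \bM_e(+1)=\cos\frac{\theta_+\sqrt{\bN+1}}{2},\smallskip\\
\bM_g(-1)=\cos\frac{\theta_-\sqrt{\bN}}{2}, & \bM_e(-1)=\ba\frac{\sin(\frac{\theta_-}{2}\sqrt{\bN})}{\sqrt{\bN}}.
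\end{array}
\]
For an atom in the state $j\in\{g,e\}$, the detector returns a reading $y$ from a finite set with probability $w(y|j)$. One of the readings may mean ``no detection''. The field then relaxes during a time $\kappa\in(0,1]$ towards a thermal state with $\nu\ge0$ photons on average. Thus
\begin{equation}\label{eq:model}
\rho_{k+1}=\frac{e^{\kappa\mathcal L}\widetilde\rho_k}{\tr{\widetilde\rho_k}},\quad
\widetilde\rho_k=\sum_{j=g,e}w(y_k|j)\bM_j\rho_k\bM_j^\dag,
\end{equation}
where $\bM_j=\bM_j(u_k)$ and the reading $y_k$ has probability $\tr{\widetilde\rho_k}$. Here $\mathcal L$ is the Lindblad generator with jump operators $\sqrt{1+\nu}\,\ba$ and $\sqrt\nu\,\ba^\dag$ \cite{haroche}. Two assumptions are made throughout.

\smallskip\noindent\textbf{(A1)} All $w(y|j)$ are positive, and $w(\cdot|g)\ne w(\cdot|e)$.

\smallskip\noindent\textbf{(A2)} One has $\theta_+=2\Theta_+/\sqrt{\nb+1}$ and $\theta_-=2\Theta_-/\sqrt{\nb}$, where $\Theta_+$ and $\Theta_-$ belong to fixed compact subsets of $(0,\pi)$ and $(0,\infty)\setminus\pi\NN$, respectively.

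\smallskip\noindent The tuning of \cite{zhou} is (A2) with $\Theta_+=0.8\pi$, $\Theta_-=1.2\pi$.

\begin{Def}\label{def:problem}
Fix a delay $\tau\in\NN$. A \emph{controller} chooses $u_k$, and the Ramsey phase $\phi_R$ used at step $k$, as a function of $k$, of $y_0,\dots,y_{k-\tau-1}$ and of an independent random seed. Put $J_k=1-\EE\bra{\nb}\rho_k\ket{\nb}$. The long-run infidelities $\underline J$ and $\overline J$ are the lower and upper limits of $\frac1k\sum_{i<k}J_i$. A sequence of pairs $(\nb,\kappa)$ with $\nb\to\infty$ is \emph{lockable} if there are controllers for which $\sup_{\rho_0}\overline J\to0$ along the sequence.
\end{Def}

The diagonal of $\bM_j\rho\bM_j^\dag$ depends only on the diagonal of $\rho$, as observed in \cite{silveira}, and the same holds for $e^{\kappa\mathcal L}\rho$. Hence the diagonal part of \eqref{eq:model} is the Bayes filter of a hidden chain $X_k\in\NN$, with $\PP(X_0=n)=\bra n\rho_0\ket n$, and
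\[
J_k=\PP(X_k\ne\nb).
\]
When $X_k=n$, a sensor leaves $n$ unchanged and exits in $g$ with probability $\cos^2\frac{\phi_0n+\phi_R}{2}$. An emitter adds a photon, and an absorber removes one, with respective probabilities
\[
s^+(n)=\sin^2\Big(\Theta_+\sqrt{\tfrac{n+1}{\nb+1}}\Big),\quad
s^-(n)=\sin^2\Big(\Theta_-\sqrt{\tfrac{n}{\nb}}\Big).
\]
The photon number then follows, during a time $\kappa$, the process with generator
\begin{align*}
\GG f(n)={}&(1+\nu)\,n\,[f(n-1)-f(n)]\\
&+\nu(n+1)[f(n+1)-f(n)].
\end{align*}
The transitions of this process are called \emph{jumps}.

From now on $h=\nb\kappa$ and $\alpha=\phi_0/2\pi$. On $\TT=\mathbb R/\ZZ$, the distance from $x$ to $0$ is written $\|x\|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\nu,w,\tau,\alpha$ and on the sets in (A2), but never on $\nb$, $\kappa$, $\rho_0$ or the controller.

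\section{LOCKING OF LARGE FOCK STATES}\label{results}

\subsection{Diophantine case}

The number $\alpha$ is \emph{Diophantine} if $\|\ell\alpha\|\ge c|\ell|^{-C}$ for all integers $\ell\ne0$. This holds for almost every $\phi_0$. Since $\pi$ is not a Liouville number \cite{mahler}, it also holds for every nonzero rational $\phi_0$, such as the value simulated in \cite{silveira}.

\begin{thm}\label{thm:main}
Assume (A1)--(A2). There are constants $c$, $C$ and $n_0$ such that the following holds for all $\kappa\in(0,1]$.
\begin{itemize}
\item[(i)] For any $\phi_0$, any $\nb\ge2$, every controller and every $\rho_0$,
\[
\underline J\ge c\,h\log(1+1/h).
\]
This remains true if the controller may also choose $\phi_0$ at each step.
\item[(ii)] If $\alpha$ is Diophantine and $\nb\ge n_0$, there is a controller, using only $\phi_R\in\{0,-\pi/2\}$, such that for every $\rho_0$,
\[
\overline J\le C\,h\log(1+1/h).
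\]
\end{itemize}
In particular, for Diophantine $\alpha$, a sequence $(\nb,\kappa)$ is lockable if and only if $\nb\kappa\to0$.
\end{thm}

The proof has three steps.

\noindent\textbf{First Step.} A controller that reacts to jumps in less than $c\log(1/h)$ steps makes too many false corrections. This gives (i).

\noindent\textbf{Second Step.} Whatever the corrections, one can build estimators of the photon number at a sequence of scales. The finest one identifies the exact number, and the coarsest one fails with probability at most $\kappa^5$.

\noindent\textbf{Third Step.} The controller empties the cavity, and then steers the estimated photon number towards $\nb$ for a long time. Repeating this cycle gives (ii).

\subsection{Rational case}

For an integer $P\ge1$, put $K=\lceil P/2\rceil$ if $\nu>0$, and $K=P$ if $\nu=0$.

\begin{thm}\label{thm:rational}
Assume (A1)--(A2). There are positive constants $c$ and $c_P$, both independent of $\alpha$, such that for $P\ge1$, $\nb\ge2P+2$, $h\le1$, every controller and every $\rho_0$,
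\[
\underline J\ge\frac{1-\exp(-c_Ph^KT)}{6},\qquad
T=\left\lfloor\frac{c}{\|P\alpha\|+P/\nb}\right\rfloor .
\]
In particular, if $\alpha$ is rational with denominator $P$, every lockable sequence satisfies $\nb=o(\kappa^{-K/(K+1)})$.
\end{thm}

For $\phi_0=\pi/4$ and $\nu>0$, the exponent is $4/5$. Irrationality alone does not suffice for Theorem~\ref{thm:main}(ii). Indeed, the numbers $\alpha$ with $\|P\alpha\|<\min(1,c_P)P^{-P-1}$ for infinitely many $P$ form a dense $G_\delta$ set. For these $P$, take $h=1/P$ and $\nb$ large enough. Then $h\to0$, while eventually $\underline J\ge1/7$.

\section{PROOF OF THEOREM~\ref{thm:main} (DIOPHANTINE CASE)}\label{proofmain}

Properties (R1)--(R3) of the relaxation are stated in Appendix~\ref{app:relax}.

\medskip\noindent\textbf{Proof of the First Step:}\\
If $X_k=\nb$, at least $\nb/2$ photons remain after the atom. By (R1), $J_{k+1}\ge c\min(1,h)(1-J_k)$. Averaging over $k$ proves (i) when $h$ is bounded below.

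Now let $h$ be small. Put $w_0=\min w(y|j)$, and let $T$ be the largest integer with $w_0^{-T}\le h^{-1/2}$. Let $E_k$ be the event that $X_k=\nb$ and that, given the seed and the past readings, \emph{some} sequence of future readings makes the controller send an actuator at one of the steps $k,\dots,k+T-1$.

On $E_k$, the following happens with conditional probability at least $cw_0^T$: the detector produces this sequence up to the first actuator, the actuator exchanges a photon, and no jump occurs until the end of that step. Hence
\[
\PP(E_k)\le Ch^{-1/2}(J_{k+1}+\dots+J_{k+T}).
\]
On $\{X_k=\nb\}\setminus E_k$, the next $T$ atoms are sensors. By (R1), one then has $X_{k+T}\ne\nb$ with conditional probability at least $chT$. Thus $J_{k+T}\ge chT(1-J_k-\PP(E_k))$. Averaging over $k$ gives
\[
\big(1+ChT+Ch^{1/2}T^2\big)\,\underline J\ge chT .
\]
Since $T$ has order $\log(1/h)$, this proves (i). The values of $\phi_0$ and $\phi_R$ played no role.

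\medskip\noindent\textbf{Proof of the Second Step:}\\
Statement (ii) is trivial when $h$ is bounded below. We therefore assume that $h$ is smaller, and $\nb$ larger, than suitable constants. Fix an integer $b\ge1$ such that
\begin{equation}\label{eq:dioph}
\|\ell\alpha\|\ge20\,q^{-b}\quad\mbox{for } q\ge2,\ 0<|\ell|\le4q .
\end{equation}
For $x\in\TT$, let $\dec_q(x)$ be an integer $\ell\in[-2q,2q]$ that minimizes $\|x-\alpha\ell\|$. By \eqref{eq:dioph},
\begin{equation}\label{eq:dec}
|\ell|\le2q,\ \ \|x-\alpha\ell\|\le2q^{-b}\ \Longrightarrow\ \dec_q(x)=\ell .
\end{equation}
Put $n_1=\lceil\nu\rceil+1$, $v_0=\max(40,n_1)$ and $q_0=110v_0^2$.

Time is divided into \emph{slots} of $L=\tau+1+\lceil C_0\log(1/h)\rceil$ steps, where $C_0\ge1$ is fixed in Lemma~\ref{lem:slot}. Write $N_t=X_{tL}$ and
\[
p=4(1+2\nu)hL .
\]
Then $h\le p\le Ch\log(1/h)\le\sqrt h$. Call a jump \emph{low} if it starts from a level $n\le3\nb$. Given the past, the number of low jumps in $T$ slots is dominated by a Poisson variable of mean $pT$. Hence
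\begin{equation}\label{eq:poisson}
\PP(\mbox{at least $x$ low jumps in $T$ slots})\le p^x,\quad x\ge3T .
\end{equation}

The controller draws independent variables $\omega_k$, uniform in $\{0,1,\ii\}$. If $\omega_k=0$ and $k$ is the first step of a slot, the atom is a \emph{control sample}, and $u_k$ may be chosen by any causal rule. All other atoms are sensors, with $\phi_R=-\pi/2$ if $\omega_k=\ii$, and $\phi_R=0$ otherwise. By (A1), some function $\iota$ of the reading has mean $+1$ for an atom in $g$ and mean $-1$ for an atom in $e$. Define the bounded variables
\[
Z_k=3\,\omega_k\,\iota(y_k).
\]
Let $\FF_k$ describe everything that precedes step $k$, including $X_k$ but not $\omega_k$. Since $Z_k$ vanishes on control samples, every bounded function $f$ satisfies
\begin{equation}\label{eq:Z}
\EE\big[Z_kf(X_{k+1})\,|\,\FF_k\big]=e^{2\pi\ii\alpha X_k}\,(e^{\kappa\GG}f)(X_k).
\end{equation}

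A \emph{block} $[t-T,t]$ consists of the $T$ slots that precede step $tL$. It comes with an integer \emph{guess} $\gamma$, known at its beginning. The block is \emph{regular} if $|\gamma|\le2\nb$ and the photon number stays within $\sqrt{\nb}$ of $\gamma$ at all times during the block. Sub-blocks inherit the guess, so sub-blocks of a regular block are regular.

\begin{Def}\label{def:locator}
Let $Q\ge q\ge2$. A \emph{locator of type} $(q,Q,\varepsilon,T)$ computes a pair $(\psi,D)\in\TT\times\ZZ$ from the guess and the variables $Z_k$ of a block $[t-T,t]$, without using the last $\tau$ of them. It \emph{succeeds} if some integer $a$, called the \emph{anchor}, satisfies
\[
\|\psi-\alpha a\|\le Q^{-b},\quad |a-N_t|\le q,\quad |a-D-N_{t-T}|\le q .
\]
One requires that, for every rule on the control samples,
\[
\PP\big(\mbox{the block is regular and it fails}\,|\,\FF_{(t-T)L}\big)\le\varepsilon .
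\]
\end{Def}

\smallskip
The anchor is unique by \eqref{eq:dioph}. A locator keeps its type if $Q$ is decreased towards $q$ or $\varepsilon$ is increased.

Locators can be \emph{chained} without accumulating errors. Apply one to consecutive blocks $[t_{i-1},t_i]$, $i\ge1$, with outputs $(\psi_i,D_i)$. Put $z_1=0$ and
\begin{equation}\label{eq:chain}
z_i=z_{i-1}+D_i+\dec_q(\psi_i-\psi_{i-1}-\alpha D_i).
\end{equation}
Suppose it succeeds on blocks $i-1$ and $i$, with anchors $a_{i-1}$ and $a_i$. Both $a_i-D_i$ and $a_{i-1}$ are within $q$ of $N_{t_{i-1}}$, so \eqref{eq:dec} gives
\begin{equation}\label{eq:exact}
z_i-z_{i-1}=a_i-a_{i-1}.
\end{equation}

\begin{lem}\label{lem:slot}
If $C_0$ is large enough, there is a locator $A_{-1}$ of type $(2,2q_0,2p,1)$. The bound $2p$ remains valid if success also requires the anchor to be $N_t$.
\end{lem}
\begin{proof}
Average $Z_k$ over the slot, omitting the first step and the last $\tau$ steps. Let $2\pi\psi$ be the argument of this average, and let $D=0$. By \eqref{eq:Z} and the Azuma--Hoeffding inequality, the average of $Z_k-e^{2\pi\ii\alpha X_k}$ has modulus at most $(2q_0)^{-b}$, except with probability $h$. A low jump occurs with probability at most $p$. In a regular slot without low jumps, all the $X_k$ in the average equal $N_t$, and $|N_t-N_{t-1}|\le1$.
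\end{proof}

The next two lemmas are the two operations of the hierarchy. They are proved in Appendices~\ref{app:sharpen} and~\ref{app:vote}.

\begin{lem}[Sharpening]\label{lem:sharpen}
Let $B$ have type $(q,q,\varepsilon,T)$ with $\varepsilon\le1/2$. Let $A$ have type $(M,q,\varepsilon',T')$ with $13M\le q$ and $T'\le T$. For $Q\ge q$, put
\[
\eta=Q^{-6b},\quad m=\lceil M^{2b}\log\tfrac1\eta\rceil,\quad I=\lceil C_1^{m}\log\tfrac1\varepsilon\rceil,
\]
where $C_1$ is a large constant. If $\varepsilon'\le\eta/2$, $m\le TL-\tau$ and $m\le\eta\sqrt{\nb}$, then there is a locator of type $(q,Q,(I+1)\varepsilon,IT)$.
\end{lem}

\begin{lem}[Voting]\label{lem:vote}
Let $B$ have type $(q,q,\varepsilon,T)$ and let $A$ have type $(q,220v^2,2p,IT)$, where $I$ and $v$ are integers with $I\varepsilon\le2p$ and $v\ge\max(q,T,\log I)$. Then there is a locator of type $(110v^2,110v^2,p^{v/2},(2v+1)IT)$.
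\end{lem}

The Second Step is the following proposition.

\begin{prop}\label{prop:hierarchy}
There are an index $j_*\ge0$ and integers $q_{-1}=2,q_0,\dots,q_{j_*}$ with $q_j\ge13q_{j-1}$, together with:
\begin{itemize}
\item a locator $B$ of type $(q,q,\kappa^5,T)$, where $q=q_{j_*}$ and $q,T\le\nb^{1/4}$;
\item for $-1\le j<j_*$, locators $A_j$ of types $(q_j,2q_{j+1},\varepsilon_j',T_j')$, where $T_j'\le T$ and $\sum_j\varepsilon_j'\le3p$.
\end{itemize}
The locator $A_{-1}$ is that of Lemma~\ref{lem:slot}.
\end{prop}

\begin{proof}
Let $\Gamma\ge4b+2$ be a large integer constant. Put $v_{-1}=1$, $v_1=\lceil\log(1/p)\rceil$, and define integers $v_2,v_3,\dots$ by
\begin{equation}\label{eq:v}
\log v_{j+2}=\Gamma\,v_{j-1}^{4b}\log v_{j+1},\qquad j\ge0 .
\end{equation}
For small $h$, one has $v_{j+1}\ge\Gamma v_j^{4b+1}$ for all $j\ge0$. Indeed, $v_1$ is large, and $v_{j+1}\ge v_j^\Gamma$ for $j\ge1$. Induction in \eqref{eq:v} then gives $\log v_{j+2}\le\Gamma v_j\log v_1$. Consequently, for small $h$ and all $j\ge0$,
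\begin{equation}\label{eq:growth}
\log v_{j+2}\le v_{j+1},\qquad v_{j+2}\le p^{-v_j/(100b)} .
\end{equation}

For $j\ge0$, put $q_j=110v_j^2$ and $\varepsilon_j=p^{v_j/2}$. Let $j_*$ be the first index with $\varepsilon_j\le\kappa^5$. If $j_*\ge1$, then $h^{10}\ge\varepsilon_0>\kappa^5$, that is, $\kappa>\nb^{-2}$. For $0\le j<j_*$ one thus has $p^{-v_j}<\nb^{20}$, and \eqref{eq:growth} yields
\begin{equation}\label{eq:small}
v_{j+2}\le\nb^{1/4}.
\end{equation}

We construct, for $0\le j\le j_*$, locators $B_j$ of types $(q_j,q_j,\varepsilon_j,T_j)$ with $v_j\le T_j\le v_{j+1}$. Lemma~\ref{lem:vote}, with $A=B=A_{-1}$, $I=1$ and $v=v_0$, gives $B_0$ with $T_0=2v_0+1$.

Suppose that $B_j$ and $A_{j-1}$ have been built, with $j<j_*$. Apply Lemma~\ref{lem:sharpen} to them with $Q=2q_{j+1}$ to get $A_j$. Then apply Lemma~\ref{lem:vote} to $B_j$ and $A_j$ with $v=v_{j+1}$ to get $B_{j+1}$. It remains to check the hypotheses. The logarithms of the numbers
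\[
q_{j+1},\quad e^m,\quad m/\eta,\quad I+1,\quad T_{j+1}=(2v_{j+1}+1)IT_j
\]
are at most $Cv_{j-1}^{4b}\log v_{j+1}$, with $C$ independent of $j$ and $\Gamma$. Take $\Gamma\ge C$, so that all five numbers are at most $v_{j+2}$. Then:
\begin{itemize}
\item $m\le\eta\sqrt{\nb}$ by \eqref{eq:small}.
\item $m\le v_j\log(1/p)\le T_jL-\tau$ by \eqref{eq:growth}.
\item $\varepsilon_j'=(I+1)\varepsilon_j\le p^{v_j/4}\le2p$ by \eqref{eq:growth}.
\item $\varepsilon'_{j-1}\le v_{j+1}^{-13b}\le\eta/2$. For $j=0$ the first inequality holds because $\varepsilon'_{-1}=2p$. For $j\ge1$ it follows from $\varepsilon'_{j-1}\le p^{v_{j-1}/4}$ and \eqref{eq:growth}.
\item $v_{j+1}\ge\max(q_j,T_j,\log I)$, by \eqref{eq:growth} and the growth of the $v_j$.
\end{itemize}
This completes the induction. Take $B=B_{j_*}$. The bounds $q,T\le\nb^{1/4}$ follow from \eqref{eq:small} if $j_*\ge1$, and from $\nb\ge n_0$ if $j_*=0$. Finally, $\sum_j\varepsilon_j'\le2p+\sum_{j\ge0}p^{v_j/4}\le3p$.
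\end{proof}

\medskip\noindent\textbf{Proof of the Third Step:}\\
The controller repeats a cycle made of $W=\lceil\kappa^{-2}\rceil$ absorbers followed by $H=\lceil\kappa^{-3}\rceil$ slots. It does not depend on $\rho_0$. By Fatou's lemma, it suffices to bound $\overline J$ for each deterministic $X_0$. Since
\[
\EE X_{k+1}\le e^{-\kappa}(\EE X_k+1)+\nu(1-e^{-\kappa}),
\]
all late enough cycles begin with $\EE X_k\le2/\kappa$. Consider such a cycle, and count time from its first slot. The next lemma is proved in Appendix~\ref{app:reset}.

\begin{lem}\label{lem:reset}
In such a cycle, $\PP(N_0>n_1)\le Ch$.
\end{lem}

\smallskip\emph{The feedback law.} Take $B,A_j,q,T$ from Proposition~\ref{prop:hierarchy}. For $t<T$, put $\gamma_t=0$ and send no actuator in slot $t$. For $t\ge T$, apply $B$ to $[t-T,t]$ with the guess $\gamma=\gamma_{t-T}$, and set
\[
\gamma_t=\gamma+D+\dec_q\big(\psi-\alpha(\gamma+D)\big).
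\]
Next, start from $a=\gamma_t$. For $j=j_*-1,\dots,-1$ in turn, apply $A_j$ to $[t-T_j',t]$ with the same guess, and use its output to replace $a$ by $a+\dec_{q_{j+1}}(\psi-\alpha a)$. Call the final value $\widehat N_t$. If step $tL$ is a control sample, use
\[
u_{tL}=\operatorname{sign}(\nb-\widehat N_t).
\]
This law respects the delay, by Definition~\ref{def:locator}.

\smallskip\emph{The estimate is usually exact.} Let $E$ be the event that $N_0\le n_1$ and that no jump occurs in the first $T$ slots. Its complement has probability at most $Ch+C\kappa LT\le Cp$. By (A2), there is $c_0\in(0,1/2)$ such that $s^-(n)\ge c$ for $\nb\le n\le(1+c_0)\nb$.

Put $\sigma=T$ outside $E$. On $E$, let $\sigma$ be the first $t\ge T$ at which one of the following holds:
\begin{itemize}
\item[(a)] the block $[t-T,t]$ is regular and $B$ fails on it;
\item[(b)] this block contains at least $\sqrt{\nb}/2$ low jumps;
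\item[(c)] $N_t>(1+c_0)\nb$.
\end{itemize}
We claim that, for $T\le t<\sigma$, the block $[t-T,t]$ is regular and $|\gamma_t-N_t|\le q$. Indeed, $|\gamma_{t-T}-N_{t-T}|\le q$, either by induction or because $n_1\le q$. As (b) and (c) have not occurred, the photon number moves by at most $T+\sqrt{\nb}/2$ during the block. So the block is regular and $B$ succeeds. By \eqref{eq:dec}, $\gamma_t$ is its anchor, which proves the claim.

It follows that
\begin{equation}\label{eq:rough}
|\widehat N_t-N_t|\le5q\le\sqrt{\nb}\qquad\mbox{for } T\le t<\sigma .
\end{equation}
If moreover all the $A_j$ succeed, \eqref{eq:dec} shows that the successive values of $a$ are their anchors. By Lemma~\ref{lem:slot} and Proposition~\ref{prop:hierarchy},
\begin{equation}\label{eq:fine}
\PP(\widehat N_t\ne N_t,\ t<\sigma)\le3p\qquad\mbox{for } t\ge T .
\end{equation}

\smallskip\emph{The time $\sigma$ is rarely reached.} Up to time $H$, event (a) has probability at most $H\kappa^5\le p$. By \eqref{eq:poisson}, event (b) has probability at most $Hp^{\sqrt{\nb}/2}$.

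For (c), put $\lambda=p^{-1/2}$ and $F_t=\lambda^{N_t-\nb}$. Let $T\le t<\sigma$. Unless (b) occurs at $t+1$, one has $N_{t+1}\le N_t+\Delta+S$. Here $\Delta$ is the change made by the control sample, and $S$ is the number of low jumps in the slot. Given $\Delta$, the mean of $\lambda^S$ is at most $e^{\sqrt p}$. If $N_t>\nb+\sqrt{\nb}$, then \eqref{eq:rough} shows that $\Delta\le0$, and that $\Delta=-1$ with probability at least $c$. In this case $\lambda^{\Delta+S}$ has mean at most $1$. In all cases,
\[
\EE\big[F_{t+1}\one_{\{\text{no (b) at }t+1\}}\,|\,\FF_{tL}\big]\le F_t+2\lambda^{\sqrt{\nb}+1}.
\]
On $E$ one has $F_T\le1$. Sum over $t$ and use Markov's inequality. The probability that $\sigma\le H$ is caused by (c) without (b) is then at most $3H\lambda^{\sqrt{\nb}+1-c_0\nb}\le3Hp^{\sqrt{\nb}/2}$.

Finally, $Hp^{\sqrt{\nb}/2}\le2\nb^3h^{\sqrt{\nb}/4-3}\le h$ for $\nb\ge n_0$. Altogether,
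\begin{equation}\label{eq:sigma}
\PP(\sigma\le H)\le Cp .
\end{equation}

\smallskip\emph{The field is usually at the goal.} Consider the Lyapunov function
\[
V(n)=\nb\,\Big|\log\frac{n+1}{\nb+1}\Big| .
\]
One has $\GG V\le(1+2\nu)\nb$, so relaxation raises the mean of $V$ by at most $p$ per slot. Since $s^+(n)\le C(n+1)/\nb$ and $s^-(n)\le Cn/\nb$, any actuator raises it by at most $C$. By (A2), $s^+(n)\ge c(n+1)/\nb$ for $n<\nb$. Hence, at any level $n\le(1+c_0)\nb$ other than $\nb$, the actuator that points towards $\nb$ lowers the mean of $V$ by at least $c$. Therefore, for $T\le t<\sigma$,
\begin{align*}
&\EE\big[V(N_{t+1})-V(N_t)\,|\,\FF_{tL}\big]\\
&\qquad\le-c\,\one_{\{N_t\ne\nb\}}+C\,\one_{\{\widehat N_t\ne N_t\}}+p .
\end{align*}
On $E$, one has $V(N_T)\le\nb\log(\nb+1)\le pH$. Summing over $t$ and using \eqref{eq:fine} gives
\begin{equation}\label{eq:drift}
\sum_{T\le t<H}\PP(N_t\ne\nb,\ t<\sigma)\le CpH .
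\end{equation}

If $N_t=\widehat N_t=\nb$, the field stays at $\nb$ throughout slot $t$, except with probability $p$. The $W$ absorbers and the first $T$ slots fill a fraction at most $C\kappa$ of the cycle. By \eqref{eq:fine}--\eqref{eq:drift}, the expected fraction of the cycle spent outside $\nb$ is at most $Cp\le Ch\log(1/h)$. Theorem~\ref{thm:main} is proved.

\section{PROOF OF THEOREM~\ref{thm:rational} (RATIONAL CASE)}\label{proofrational}

One may assume $T\ge1$. Let $|n-\nb|\le1$. One relaxation period leads from $n$ to each of the levels $n-K$ and $n+P-K$ with probability at least $\beta=c_Ph^K$. To see this, require exactly $K$ downward jumps, or exactly $P-K\le K$ upward jumps, and no other jump.

Fix $k$. We couple two copies $X,X'$ of the closed loop, which share the seed and their history up to step $k$. They coincide until a \emph{split}. At each step that begins at level $\nb$, let $n$ be the level after the atom. With probability $\beta$, the relaxation sends the pair to $(n-K,n+P-K)$. With probability $\beta$, it sends the pair to $(n+P-K,n-K)$. Otherwise both copies make the same move, drawn from the remaining mass. Each copy has the correct law.

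By Markov's inequality, $X$ is outside $\nb$ for more than half of the steps $k,\dots,k+T-1$ with probability at most $\frac2T\sum_{i<T}J_{k+i}$. So a split occurs during these steps with probability at least
\[
1-(1-2\beta)^{T/2}-\frac2T\sum_{i<T}J_{k+i}.
\]

After the split, suppose that the two copies still have the same readings and differ by $P$ photons. The controller then makes the same choice in both. The sensor probabilities differ by at most $\pi\|P\alpha\|$. The actuator probabilities differ by at most $CP/\nb$, because $x\mapsto\sin^2(\Theta\sqrt x)$ is $\Theta^2$-Lipschitz. By (R2), the laws of the relaxation increments differ by at most $CP/\nb$ in total variation. Hence the next readings and increments can be made equal, except with probability $C(\|P\alpha\|+P/\nb)$. If this fails, let the copies continue independently.

With $c$ small in the definition of $T$, a split thus persists until step $k+T$ with probability at least $1/2$. At least one copy is then outside $\nb$. Therefore
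\[
4J_{k+T}\ge1-e^{-\beta T}-\frac2T\sum_{i<T}J_{k+i},
\]
and averaging over $k$ gives the stated bound.

If $P\alpha\in\ZZ$, then $T=\lfloor c\nb/P\rfloor$. A lockable sequence has $h\to0$ by Theorem~\ref{thm:main}(i), and so it must satisfy $\nb h^K\to0$. This is the last assertion.

\section{CONCLUDING REMARKS}\label{conclusions}

Under (A1)--(A2), with a Diophantine phase shift and two Ramsey phases, the only limit on the size of a lockable Fock state is that it should undergo much less than one jump per atom. With a rational phase shift, undetected miscounts impose a smaller limit.

Theorem~\ref{thm:main} is a scaling law. Its constants are very large, and its controller is not proposed as a practical design. Three questions are not settled here: whether one fixed Ramsey phase suffices, whether the Lyapunov laws of \cite{zhou,silveira} obey a bound uniform in $\nb$, and whether the exponent $K/(K+1)$ of Theorem~\ref{thm:rational} is attained.

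\appendix

\subsection{Basic properties of the relaxation}\label{app:relax}

The generator $\GG$ describes a branching process with immigration. Each photon independently disappears at rate $1+\nu$ and duplicates at rate $\nu$, and new photons arrive at rate $\nu$. Starting from level $n$, the process is thus the sum of $n$ independent families and an independent immigrant part.

\smallskip\noindent\textbf{(R1)} \emph{After a time $t\le1$ from level $n$, no level has probability larger than $1-c\min(1,nt)$.}

Indeed, take $n'=\min(n,\lceil1/t\rceil)$ of the families. Their total size is $n'$ with probability at least $c$, and $n'-1$ with probability at least $cn't$. Adding an independent variable cannot increase the largest point mass.

\smallskip\noindent\textbf{(R2)} \emph{The laws of the increments during a time $\kappa$ from the levels $n$ and $n+P$ differ by at most $(1+2\nu)P\kappa$ in total variation.}

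This quantity bounds the probability that one of the $P$ additional families changes.

\smallskip\noindent\textbf{(R3)} \emph{Let $Y_j$ be the process at time $j\kappa$, with $Y_0=n$. Then}
\[
\chi_r(n):=\EE\exp\Big(2\pi\ii\alpha\sum_{j=0}^{r-1}(Y_j-n)\Big)=\zeta_r'\,\zeta_r^{\,n},
\]
\emph{where $|\zeta_r-1|$ and $|\zeta_r'-1|$ are at most $2(1+2\nu)r\kappa$.}

Here $\zeta_r$ is the factor of one family, and $\zeta_r'$ is that of the immigrants. Each is the mean of a variable of modulus one, which equals $1$ unless a jump occurs in that part before time $r\kappa$. When $\zeta_r\ne0$, the formula also defines $\chi_r$ at negative integers.

\subsection{Proof of Lemma~\ref{lem:sharpen}}\label{app:sharpen}

One may assume $|\gamma|\le2\nb$. Let $1\le r\le m$. By (R3), $m\le\eta\sqrt{\nb}$ and the smallness of $h$,
\begin{equation}\label{eq:chi}
|\chi_r(\gamma)|\ge e^{-m},\quad
\Big|\frac{\chi_r(n)}{\chi_r(\gamma)}-1\Big|\le\eta\ \mbox{ if } |n-\gamma|\le\sqrt{\nb}.
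\end{equation}

\emph{Estimating Fourier coefficients.} Cut the block into $I$ blocks $[t_{i-1},t_i]$ of length $T$, and chain $B$ by \eqref{eq:chain}. Apply $A$ to $[t_i-T',t_i]$, and call its phase output $\psi_i'$. Put
\[
z_i'=z_i+\dec_q(\psi_i'-\psi_i),\qquad \xi_i=\alpha N_{t_i}-\psi_1-\alpha z_i' .
\]
Let $\mu$ be the empirical measure of $\xi_1,\dots,\xi_{I-1}$ on $\TT$, and let $\widehat\mu(r)=\int e^{2\pi\ii r\xi}d\mu(\xi)$. For $i<I$, define
\[
U_{i,r}=\frac{e^{-2\pi\ii r(\psi_1+\alpha z_i')}}{\chi_r(\gamma)}\prod_{j=0}^{r-1}Z_{t_iL+j},
\]
and let $\overline U_r$ be the average of $U_{i,r}$ over $i<I$. Since $m\le TL-\tau$, the variable $U_{i,r}$ is $\FF_{t_{i+1}L}$-measurable and uses only allowed readings. By \eqref{eq:chi}, $|U_{i,r}|\le C^m$. Iterating \eqref{eq:Z} gives
\[
\EE\big[U_{i,r}\,|\,\FF_{t_iL}\big]=e^{2\pi\ii r\xi_i}\,\chi_r(N_{t_i})/\chi_r(\gamma).
\]
Note that $\eta\ge e^{-m}$. If $C_1$ is large, the Azuma--Hoeffding inequality therefore shows that the following two facts hold, except with probability $\varepsilon$:
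\begin{itemize}
\item for each $r\le m$, $\overline U_r$ is within $\eta$ of the average of these conditional means;
\item the fraction of indices $i<I$ at which $A$ fails on a regular block is at most $\varepsilon'+\eta/2\le\eta$.
\end{itemize}

Assume these facts, and assume that the whole block is regular and that $B$ succeeds $I$ times, with anchors $a_i$. The regular blocks excluded in this way have probability at most $(I+1)\varepsilon$.

Put $x=\alpha a_1-\psi_1$. If $A$ succeeds at index $i$, its anchor is $a_1+z_i'$ by \eqref{eq:dec} and \eqref{eq:exact}. Then $\xi_i=x+\alpha\ell$ for some $|\ell|\le M$. Together with \eqref{eq:chi}, this shows that the pair $(x,\mu)$ satisfies
\begin{equation}\label{eq:adm}
\begin{array}{c}
\|x\|\le q^{-b},\qquad \mu\{x+\alpha\ell:|\ell|\le M\}\ge1-\eta,\smallskip\\
|\widehat\mu(r)-\overline U_r|\le2\eta\quad\mbox{for }1\le r\le m .
\end{array}
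\end{equation}
The new locator selects any point $x'$ and probability measure $\mu'$ that satisfy \eqref{eq:adm}, with $x'=0$ if there are none. It returns
\[
\psi=\psi_1+x'+\alpha z_I,\qquad D=z_I+D_1 .
\]
Since $a_I=a_1+z_I$, it succeeds with anchor $a_I$ as soon as $\|x-x'\|\le Q^{-b}$.

\smallskip\emph{Bounding $\|x-x'\|$.} Consider
\[
f(\xi)=\sin^2(\pi\xi)\cos^{2m-2}(\pi\xi).
\]
This is a trigonometric polynomial of degree $m$ with values in $[0,1]$. The moduli of its Fourier coefficients add up to at most $1$. One has $f(0)=0$. From $\cos^2(\pi\xi)\le e^{-4\|\xi\|^2}$ and \eqref{eq:dioph}, one gets $f(\alpha\ell)\le\eta$ for $0<|\ell|\le2M$.

For $\|\xi\|\le2q^{-b}$, one has $\cos^2(\pi\xi)\ge e^{-2\pi^2\|\xi\|^2}$. Since $8\pi^2(M/q)^{2b}\le1/2$, it follows that $f(\xi)\ge4\|\xi\|^2\eta^{1/2}$ for such $\xi$.

By \eqref{eq:adm}, $\mu$ has an atom $x+\alpha\ell$, with $|\ell|\le M$, of mass at least $1/(4M)$. Integrate $f(\xi-x'-\alpha\ell)$ against both measures. The integral for $\mu$ is at least $\|x-x'\|^2\eta^{1/2}/M$, and the integral for $\mu'$ is at most $2\eta$. The two integrals differ by at most $4\eta$. Hence
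\[
\|x-x'\|^2\le6M\eta^{1/2}\le Q^{1-3b}\le Q^{-2b},
\]
which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

Cut the block into $2v+1$ blocks for $A$, and also into $I'=(2v+1)I$ blocks $[t_{i-1},t_i]$ for $B$. On a regular block, consider three exceptional events:
\begin{itemize}
\item $A$ fails more than $v$ times;
\item $B$ fails more than $v$ times;
\item some block $[t_{i-1},t_i]$ contains at least $3v$ jumps.
\end{itemize}
By successive conditioning and \eqref{eq:poisson}, their total probability is at most
\[
2^{2v+1}(2p)^{v+1}+\Big(\frac{eI'\varepsilon}{v+1}\Big)^{v+1}+I'p^{3v}.
\]
Since $I\varepsilon\le2p$ and $I\le e^v$, this is at most $p^{v/2}$ when $p\le10^{-3}$. Assume that the block is regular and that none of these events occurs. Then $|N_{t_i}-N_{t_{i-1}}|\le T+3v\le4v$.

Chain $B$ by \eqref{eq:chain}, truncating each increment to $[-6v,6v]$, and put $z_0=0$. Call an index $i\ge2$ \emph{good} if $B$ succeeds on blocks $i-1$ and $i$. At a good index, the increment \eqref{eq:exact} has modulus at most $4v+2q\le6v$, so it is not truncated. Along a run of good indices, $N_{t_i}-z_i$ therefore varies by at most $2q\le2v$ in total.

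At most $2v+1$ indices in $\{1,\dots,I'\}$ are not good. Each of them changes $N_{t_i}-z_i$ by at most $10v$, and each run of good indices follows one of them. Hence the numbers $N_{t_i}-z_i$, $0\le i\le I'$, differ from one another by at most $12v(2v+1)\le36v^2$.

Let $\psi_j'$ be the phase returned by $A$ on its $j$-th block, which ends at $t_{jI}$. Put
\[
x_j=\psi_j'+\alpha(z_{I'}-z_{jI}),\qquad\delta=(220v^2)^{-b}.
\]
Say that $j$ \emph{votes for} $x\in\TT$ if $\|x_j-x-\alpha\ell\|\le\delta$ for some $|\ell|\le37v^2$. Every block on which $A$ succeeds votes for $\alpha N_{t_{I'}}$, so this point has at least $v+1$ votes.

The new locator returns $D=z_{I'}$ and any $\psi$ with at least $v+1$ votes, or $\psi=0$ if there is none. Some index votes for both $\psi$ and $\alpha N_{t_{I'}}$. Hence there is an integer $a$ with
\[
|a-N_{t_{I'}}|\le74v^2,\qquad\|\psi-\alpha a\|\le2\delta\le(110v^2)^{-b}.
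\]
Moreover, $|a-D-N_{t_0}|\le74v^2+36v^2=110v^2$. So the new locator succeeds.

\subsection{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

Let $f(n)=C_2h\,\one_{\{n\ge n_1\}}+\max(n-n_1,0)$, where $C_2$ is a large constant and $C_2h\le1$. For $n>n_1$, one has $\GG f(n)=\nu-n\le-f(n)$. Hence
\[
\GG f\le-f+\nu n_1C_2h+C_3\one_{\{n=n_1\}},
\]
with $C_3$ independent of $C_2$. The level $n_1$ is entered at a bounded rate. From any other level, it is thus reached within a time $\kappa$ with probability at most $C\kappa\le Ch$. It follows that
\[
e^{\kappa\GG}f\le e^{-\kappa}f+C\kappa h+C_3\kappa\,\one_{\{n=n_1\}} .
\]

An absorber never increases $f$. It can leave the field at $n_1$ only if the level was $n_1$ or $n_1+1$. At these two levels $s^-\ge c/\nb$, so the absorber lowers the mean of $f$ by at least $cC_2\kappa$. For large $C_2$, this cancels the last term above. Each of the $W$ steps therefore satisfies
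\[
\EE f(X_{k+1})\le e^{-\kappa}\,\EE f(X_k)+C\kappa h .
\]
Since $f(n)\ge1$ for $n>n_1$, one concludes that
\[
\PP(N_0>n_1)\le e^{-1/\kappa}(1+2/\kappa)+Ch\le Ch .
\]

\end{document}
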